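# Q-Learning Learns Representation from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Q-learning is believed to succeed because its network learns features adapted to the task. Existing guarantees for the semigradient update do not capture this. They keep the features near their initialization or require strong regularization. Most also rest on an exploration condition that, for an expressive network with $A$ actions, confines the discount factor to $\gamma<A^{-1/2}$.

This leaves a basic question open: *For an arbitrary discount factor, can Q-learning learn from polynomially many samples what no fixed representation can?*

We prove that it can. We study noisy Q-learning with a mean-field two-layer network, experience replay, an increasing discount factor, and no target network. We assume that the network represents the optimal Q-functions for discount factors up to $\gamma$, that the transitions are hyperbounded, and that near-ties between actions are rare. Bellman completeness is not needed. The last iterate is then near-optimal after a number of transitions polynomial in the dimension and the horizon, on a class where every kernel method needs exponentially many. As the regularization vanishes, the learned representation tends to the one of minimal relative entropy. For soft Q-learning, the condition on ties is unnecessary.

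## 1 Introduction

Q-learning (Watkins and Dayan, 1992) with a neural network solves control problems from high-dimensional observations (Mnih et al., 2015). The usual explanation is representation learning: the network finds the features that determine the value, and so needs far less data than a method with fixed features.

Zhang et al. (2020) asked whether this can be proved, and developed a mean-field theory of temporal-difference (TD) and Q-learning. For a two-layer network with output scale $\alpha$, they bound the squared error of the best iterate by $O(\chi^2/T+1/\alpha)$. Here $T$ is the training time and $\chi^2$ is the divergence between a target parameter distribution and the initial one. Three gaps remain.

1. The error is small only for large $\alpha$, and the parameters then move by $O(1/\alpha)$. This is a lazy regime, as Agazzi and Lu (2022) observe.
2. The divergence $\chi^2$ dominates a squared kernel norm, so the bound shows no statistical benefit from learned features.
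3. For Q-learning, they assume $\mathbb E(Q^1-Q^2)^2\ge\tilde\gamma^2\,\mathbb E(\max_aQ^1-\max_aQ^2)^2$ for some $\tilde\gamma>\gamma$ and all pairs of networks. Suppose that the state space is finite and the networks include all small functions. Taking $Q^2=0$ and $Q^1$ a multiple of an indicator shows that every action must have probability above $\gamma^2$. Even two actions then exclude $\gamma=0.71$.

**Contribution.** We close all three gaps for a noisy form of Q-learning. For every $\gamma<1$ and every $\alpha$ large enough to represent the value functions, it finds a near-optimal policy from polynomially many transitions (Theorem 4.4 and Corollary 4.6). We identify the limiting representation (Theorem 4.5) and prove an exponential separation from kernel methods (Proposition 4.7).

The analysis rests on two observations. First, when the transition kernel is hyperbounded, the semigradient is monotone on an $L^2$ ball whose radius does not depend on the dimension. We therefore never need a small error in the supremum norm, which polynomially many samples cannot provide for networks. Second, sampling destroys this monotonicity, but the violation is quadratic in the total variation distance between parameter distributions. The entropy of the injected noise absorbs it.

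The guarantee is statistical. Our bounds on the width and on the number of replayed updates are not polynomial.

**Related Work.** The exploration condition above goes back to Melo et al. (2008). Versions of it underlie the analyses of Cai et al. (2019) and Xu and Gu (2020) in the neural tangent kernel (NTK) regime. Without such a condition, the projected Bellman equation can have several solutions even when $Q^*$ is realizable (Mehta and Meyn, 2026).

In the mean-field regime, Yamamoto et al. (2024) analyze a double-loop actor-critic method. Settai et al. (2026) prove convergence of noisy TD and soft Q-learning at the population level when the regularization dominates the bootstrapping. Our inequality (5.2) is a finite-sample analogue, for control, of their bias bound. In supervised learning, mean-field Langevin dynamics is known to achieve polynomial sample complexity with exponential computation (Suzuki et al., 2023; Mousavi-Hosseini et al., 2025).

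The closest work is that of van der Laan and Kallus (2026). They show that soft fitted Q-iteration contracts locally in an occupancy norm, make the result global by temperature annealing, and treat the hard maximum under a margin condition. We adopt this local-to-global strategy. Their method solves regressions with frozen targets and assumes $\|f\|_\infty\le C\|f\|_2^{a}$ for differences of hypotheses. For our networks on the hypercube and fixed $a$, this requires $C$ to be exponential in the dimension, since one neuron can isolate a vertex.

Other sample complexity results use regression oracles and Bellman completeness (Fan et al., 2020), or a tournament over the hypothesis class (Xie and Jiang, 2021). Our Lyapunov function comes from the local analysis of monotone Langevin systems by Wang and Chizat (2026). Increasing the discount factor during training is an established practice (François-Lavet et al., 2015; Schwarzer et al., 2023).

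**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathcal W_1$ for the Wasserstein-1 distance, and $\mathrm{KL}$ for the relative entropy. The norm $\|\rho-\rho'\|_{\rm TV}$ is the total mass of $|\rho-\rho'|$, so Pinsker's inequality reads $\|\rho-\rho'\|_{\rm TV}^2\le2\,\mathrm{KL}(\rho\|\rho')$. For a function $f$ of state and action, we set $f^\sharp(s)=\max_a|f(s,a)|$ and $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$.

## 2 Background

### 2.1 Policy Optimization

Consider a Markov decision process with $A\ge2$ actions, transition kernel $P$, random rewards in $[-1,1]$ with mean $\bar r$, discount factor $\gamma\in(0,1)$, and initial distribution $\mathcal D_0$. Let $H=1/(1-\gamma)$. Each state-action pair $x=(s,a)$ is a vector in $\mathbb R^d$ with $|x|\le1$. We denote the expected discounted reward of a policy by $J(\pi)$ and its maximum by $J^*$.

Let $V_Q(s)=\max_aQ(s,a)$, and let $\pi_Q$ be the greedy policy with a fixed rule for ties. For $\gamma'\in[0,\gamma]$, let $Q^{\gamma'}$ solve $Q=\bar r+\gamma'PV_Q$, and set $Q^*=Q^\gamma$. Contraction in the supremum norm gives

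$$\|Q^{\gamma'}\|_\infty\le H,\qquad\|Q^{\gamma'}-Q^{\gamma''}\|_\infty\le H^2|\gamma'-\gamma''|.\tag{2.1}$$

Let $\mu$ be the product of $\mathcal D_0$ and the uniform distribution on actions. We write $\|f\|$ for the $L^2(\mu)$ norm and $\|\varphi\|_p$ for the $L^p(\mathcal D_0)$ norm. Note that $\|f^\sharp\|_2\le\sqrt A\,\|f\|$.

A *transition of $\pi$* is a triple $Z=(x,r,s')$ generated as follows. Start from $\mu$, follow $\pi$, stop after each step with probability $1-\gamma$, and record the last step. This takes $H$ steps on average. With $P^\pi$ the transition kernel on state-action pairs, the law $\mathcal D^\pi$ of $x$ satisfies

$$\mathcal D^\pi=(1-\gamma)\mu+\gamma\,\mathcal D^\pi P^\pi.\tag{2.2}$$

### 2.2 Linearized Wasserstein Distance

Let $D=d+1$, $\rho_0=N(0,I_D)$, and $\lambda>0$. For a bounded function $W$, let $\rho[W]$ be the probability measure proportional to $e^{W/\lambda}\rho_0$. For $\nu=\rho[W]$ and probability measures $\rho,\rho'$ with densities in $L^2(\nu)$, define

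$$\|\rho-\rho'\|_{-1,\nu}=\sup\Big\{\int g\,d(\rho-\rho'):g\in H^1(\nu),\ \int|\nabla g|^2d\nu\le1\Big\}.$$

If $\Gamma\ge\exp((\sup W-\inf W)/\lambda)$, then Kantorovich duality and Lemma C.1 give

$$\mathcal W_1(\rho,\nu)\le\|\rho-\nu\|_{-1,\nu}\le\sqrt\Gamma\,\|d\rho/d\nu-1\|_{L^2(\nu)}.\tag{2.3}$$

## 3 Q-Learning

**Parameterization of Q-Function.** We use the example network of Zhang et al. (2020). For $\theta=(w,b)\in\mathbb R^D$ and $\alpha\ge1$, let

$$\sigma(x;\theta)=\tanh(b)\,\mathrm{sigmoid}(w^\top x),\qquad Q(x;\rho)=\alpha\int\sigma(x;\theta)\,d\rho(\theta).$$

We abbreviate $Q(\cdot\,;\rho)$ to $Q_\rho$ and let $\mathcal F$ be the set of all such functions. A network $\widehat Q$ of width $m$ corresponds to the empirical distribution of $\theta_1,\dots,\theta_m$. We have $|\sigma|\le1$, $|\nabla_\theta\sigma|\le1$, a bounded Hessian, and $Q_{\rho_0}=0$.

**Q-Learning Dynamics.** Training consists of rounds $k=0,\dots,K$, each of duration $T$. We use the clock $\tau=t/T-1$, so round $k$ is the interval $\tau\in[k-1,k]$. Round $0$ switches on the reward, and the later rounds increase the discount factor:

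$$c_\tau=\min\{1,1+\tau\},\qquad\gamma_\tau=\gamma\min\{1,\max\{0,\tau/K\}\}.$$

The TD error is

$$\delta_\tau(Z;Q)=c_\tau r+\gamma_\tau V_Q(s')-Q(x).$$

Round $k$ begins by collecting a batch of transitions, with empirical distribution $\mathcal B_k$. This batch gradually replaces the previous one. The replay distribution is

$$\mathcal B_\tau=(k-\tau)\mathcal B_{k-1}+(\tau-k+1)\mathcal B_k,\qquad\tau\in[k-1,k],\quad1\le k\le K.$$

We set $\mathcal B_\tau=\mathcal B_0$ for $\tau\le0$ and $\mathcal B_\tau=\mathcal B_K$ for $\tau\ge K$.

> **Algorithm 1: Noisy Q-learning with replay**
>
> Draw $\theta_1,\dots,\theta_m$ independently from $\rho_0$. Fix a stepsize $\eta$ with $T/\eta\in\mathbb N$. For $k=0,\dots,K$:
>
> 1. Let $Q^{(k)}$ be the current network. Form $\mathcal B_k$ from $N$ independent transitions of $\pi_{Q^{(k)}}$.
> 2. For $j=0,\dots,T/\eta-1$, set $\tau=k-1+j\eta/T$ and draw $Z=(x,r,s')$ from $\mathcal B_\tau$. With the current network $\widehat Q$ and fresh standard Gaussian vectors $g_i$, update every neuron:
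> $$\theta_i\leftarrow(1-\eta\lambda)\theta_i+\eta\alpha\,\delta_\tau(Z;\widehat Q)\,\nabla_\theta\sigma(x;\theta_i)+\sqrt{2\eta\lambda}\,g_i.$$
>
> Output the final network and its greedy policy.

**Mean-Field Limit.** As $m\to\infty$ and $\eta\to0$, the parameter distribution follows the PDE

$$\partial_t\rho_t=-\mathrm{div}\big(\rho_t(\nabla G_\tau(\cdot\,;\rho_t)-\lambda\theta)\big)+\lambda\,\mathrm{div}(\nabla\rho_t),\tag{3.1}$$

where

$$G_\tau(\theta;\rho)=\alpha\,\mathbb E_{Z\sim\mathcal B_\tau}\big[\delta_\tau(Z;Q_\rho)\,\sigma(x;\theta)\big].$$

In this limit $Q^{(k)}=Q_{\rho_{kT}}$, and the batches remain finite. The solution is the law of the associated McKean–Vlasov diffusion, which is well posed because its drift is Lipschitz (Sznitman, 1991). We call $\nu$ an *equilibrium at $\tau$* if $\nu=\rho[G_\tau(\cdot\,;\nu)]$.

**Feature Representation.** Following Zhang et al. (2020), we describe the representation by $\rho$ and its kernel

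$$\mathbb K(x,x';\rho)=\int\nabla_\theta\sigma(x;\theta)^\top\nabla_\theta\sigma(x';\theta)\,d\rho(\theta).$$

## 4 Main Results

We make three assumptions.

**Assumption 4.1 (Realizability).** There is $M\ge D$ such that, for every $\gamma'\in[0,\gamma]$, the function $Q^{\gamma'}$ belongs to $\mathcal F_M=\{Q_\rho:\int|\theta|^2d\rho\le M\}$.

The representing measures may be singular, so finite networks are allowed. The assumption is stronger than realizability of $Q^*$ alone, but it follows from Bellman completeness of $\mathcal F_M$. Indeed, the backup of $Q$ at discount $\gamma'$ equals the backup of $(\gamma'/\gamma)Q\in\mathcal F_M$ at discount $\gamma$. Hence value iteration stays in $\mathcal F_M$, which is closed under pointwise limits by tightness.

**Assumption 4.2 (Hyperboundedness).** There are $p\in[1,2)$ and $C_P\ge1$ such that $\|P\varphi\|_{L^2(\mathcal D^\pi)}\le C_P\|\varphi\|_p$ for every policy $\pi$ and every bounded $\varphi\ge0$.

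This says that $\mathcal D_0$ is exploratory and that the transitions are somewhat noisy. It holds with $p=1$ if $P(\cdot|x)\le C_P\mathcal D_0$, which is the transition coverage condition of Xie and Jiang (2021). It can also hold with absolute constants when the transition density is exponentially large (§4.3). Define $q\ge2$ and $\kappa$ by

$$\frac1q=\frac1p-\frac12,\qquad\kappa=(6HC_P\sqrt A)^{-q}.$$

Let $\mathrm{gap}_Q(s)$ be the difference between the two largest entries of $Q(s,\cdot)$.

**Assumption 4.3 (Margin).** There is $\Delta\in(0,1]$ such that $\mathcal D_0(\mathrm{gap}_{Q^{\gamma'}}\le4\Delta)\le\kappa$ for every $\gamma'\in[0,\gamma]$.

By (2.1) and compactness, such a $\Delta$ exists whenever ties have probability zero for each $\gamma'$. We remove this assumption for soft Q-learning in §6. Finally, set

$$R=\frac{\Delta\sqrt\kappa}{3\sqrt A}.$$

For fixed $p$, the quantity $1/R$ is polynomial in $H$, $C_P$, $A$, and $1/\Delta$. For example, $R=\Delta/(18HC_PA)$ when $p=1$.

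### 4.1 Global Optimality and Convergence of PDE Solution

**Theorem 4.4.** Suppose that Assumptions 4.1–4.3 hold. Let $\varepsilon\in(0,R/4]$ and $\omega\in(0,1/2)$. Choose $\lambda\in(0,1]$, $K$, $N$, and $T$ such that

$$8HM\lambda\log\frac{6\alpha^2}{\lambda}\le\varepsilon^2,\qquad K\ge\frac{8H^2}{R},\qquad N\ge\frac{C_0\alpha^6\big(AD+\log(K/\omega)\big)}{\Delta^2\lambda^2},\qquad T\ge e^{C_0\alpha^2/\lambda},\tag{4.1}$$

where $C_0$ is an absolute constant. With probability at least $1-\omega$, the solution of (3.1) has a limit $\rho_\infty$, and for all $t\ge t_*=(K+1)T$,

$$\|Q_{\rho_t}-Q^*\|\le2\varepsilon,\qquad J^*-J(\pi_{Q_{\rho_t}})\le4HC_PA^{3/2}\varepsilon,$$

$$\mathcal W_1(\rho_t,\rho_\infty)\le\exp\big(-\tfrac14\lambda e^{-7\alpha^2/\lambda}(t-t_*)\big).$$

With the largest $\lambda$ and the smallest $K$ and $N$ allowed, the number of transitions is

$$(K+1)N=\widetilde O\Big(\frac{\alpha^6H^4AM^2D}{R\,\Delta^2\varepsilon^4}\Big).\tag{4.2}$$

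The scale $\alpha$ does not grow as $\varepsilon\to0$, and there is no restriction on $\gamma$.

The theorem tolerates misspecification. If each $Q^{\gamma'}$ is only within $\varepsilon_0$ of $\mathcal F_M$ in the supremum norm, it suffices to add $12\alpha H\varepsilon_0$ to the left side of the first condition in (4.1). This follows from (5.2).

The next theorem identifies the learned representation.

**Theorem 4.5.** In the setting of Theorem 4.4, suppose that some $\rho$ with $Q_\rho=Q^*$ $\mu$-a.e. has finite $\mathrm{KL}(\rho\|\rho_0)$. Let $\rho^\dagger$ be the unique minimizer of $\mathrm{KL}(\rho\|\rho_0)$ among such measures. Replace $\lambda^2$ by $\lambda^4$ in the condition on $N$. Then, with probability at least $1-\omega$,

$$\mathrm{KL}(\rho^\dagger\|\rho_\infty)\le\mathcal E(\lambda),\qquad\sup_{x,x'}\big|\mathbb K(x,x';\rho_\infty)-\mathbb K(x,x';\rho^\dagger)\big|\le\sqrt{2\mathcal E(\lambda)}.$$

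Here $\mathcal E$ depends only on the decision process and on $\alpha$, and $\mathcal E(\lambda)\to0$ as $\lambda\to0$.

Thus, as $\lambda\to0$, the representation depends on the environment only through $Q^*$ and the null sets of $\mu$.

### 4.2 Global Optimality of Q-Learning Dynamics

**Corollary 4.6.** In the setting of Theorem 4.4, let $m$ be sufficiently large and $\eta$ sufficiently small. With probability at least $1-2\omega$, Algorithm 1 uses $(K+1)N$ transitions and outputs a network $\widehat Q$ with

$$\|\widehat Q-Q^*\|\le3\varepsilon,\qquad J^*-J(\pi_{\widehat Q})\le6HC_PA^{3/2}\varepsilon.$$

The proof is in §B.

### 4.3 Separation from Fixed Representations

Let $s=(y,\zeta)\in\{\pm1\}^n\times\{\pm1\}^n$, $a\in\{\pm1\}$, and $x=(y,\zeta,a,1)/\sqrt d$ with $d=2n+2$. Let $\mathcal D_0$ be uniform. Consider the following family of processes.

- The latent state is $y_I=\prod_{i\in I}y_i$ for an unknown nonempty set $I$.
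- The laws of the reward and of the next latent state depend arbitrarily on $(y_I,a)$. The vector $y'$ is uniform given the next latent state.
- Independently, $\zeta'$ is obtained by applying an arbitrary permutation $\Psi$ of $\{\pm1\}^n$ to $\zeta$ and then flipping each bit with probability $1/4$.

The transition density is as large as $(3/2)^n$. The Bellman backup of a neuron that reads $\zeta_1$ encodes the first coordinate of $\Psi$, which is an arbitrary balanced Boolean function. Analyses based on bounded densities or on completeness therefore give no polynomial guarantee for this family.

By a *kernel method* we mean a learner that observes transitions of adaptively chosen policies and outputs a linear combination of the functions $\mathbb K_0(\cdot,(s,a))$. Here $s$ ranges over the visited states, $a$ over all actions, and the kernel $\mathbb K_0$ is fixed in advance. Q-learning in the NTK limit, started from the zero function, is an example.

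**Proposition 4.7.**

(i) Every process in the family satisfies Assumptions 4.1 and 4.2 with $\alpha=32Hd$, $M=19d^3$, $p=5/4$, and $C_P=2$.

(ii) Fix $\Psi$, let the reward be $ay_I$, and let the next latent state be uniform. Then Assumption 4.3 holds with $\Delta=1/4$, so (4.2) is polynomial in $d$, $H$, and $1/\varepsilon$. For every kernel method that visits at most $n_0$ states, there is a set $I$ for which

$$\mathbb E\|\widehat Q-Q^*\|^2\ge1-\frac{2n_0+1}{2^n-1}.$$

The proof is in §A.4. With noisy rewards, the family contains learning parity with noise. A polynomial running time should therefore not be expected under our assumptions.

## 5 Proof of Main Results

The proof uses three lemmas, stated under the hypotheses of Theorem 4.4. Let $Q^*_\tau=c_\tau Q^{\gamma_\tau}$, so that $\mathbb E[\delta_\tau(Z;Q_\tau^*)\,|\,x]=0$. In the supremum norm, this path is $1$-Lipschitz in $\tau$, and it is $(R/8)$-Lipschitz for $\tau\ge0$ by (2.1). Define

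$$\mathcal U_\tau=\{\rho:\|Q_\rho-Q^*_\tau\|\le R\}.$$

We call a function $Q^\circ$ *admissible at $\tau$* if $\gamma_\tau\le1/K$ or $\|Q^\circ-Q^*_\tau\|\le R$. The first lemma takes the place of the exploration condition.

**Lemma 5.1 (Local monotonicity).** Let $Q^\circ$ be admissible at $\tau$, and let $Z$ be a transition of $\pi_{Q^\circ}$. For bounded $Q^1,Q^2$ with $\|Q^i-Q_\tau^*\|\le R$,

$$\mathbb E\big[\big(\delta_\tau(Z;Q^1)-\delta_\tau(Z;Q^2)\big)(Q^1-Q^2)(x)\big]\le-\frac{\|Q^1-Q^2\|^2}{4H}.$$

The proof is in §A.1. The second lemma transfers this property to the replayed data. We call $\tau$ *good* if $Q^{(k)}$ is admissible at $\tau$ for each batch $\mathcal B_k$ that has positive weight in $\mathcal B_\tau$. For a suitable absolute constant $C_1$, let

$$\xi=\frac{C_1\alpha^3}{\Delta}\sqrt{\frac{AD+\log(K/\omega)}{N}}.$$

We take $C_0\ge16C_1^2$, so that $\xi\le\lambda/4$.

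**Lemma 5.2 (Replayed data).** Let each $Q^{(k)}$ be any bounded function determined before $\mathcal B_k$ is drawn. With probability at least $1-\omega$, the following statements hold at every good $\tau$.

(i) For all $\rho,\rho'\in\mathcal U_\tau$,

$$\int\big(G_\tau(\cdot\,;\rho)-G_\tau(\cdot\,;\rho')\big)\,d(\rho-\rho')\le\frac\lambda4\|\rho-\rho'\|_{\rm TV}^2.\tag{5.1}$$

(ii) For every equilibrium $\nu\in\mathcal U_\tau$ and every $\bar\rho$ with $\mathrm{KL}(\bar\rho\|\rho_0)<\infty$,

$$\frac{\|Q_\nu-Q^*_\tau\|^2}{4H}+\lambda\mathrm{KL}(\nu\|\rho_0)+\lambda\mathrm{KL}(\bar\rho\|\nu)\le\lambda\mathrm{KL}(\bar\rho\|\rho_0)+3\alpha\|Q_{\bar\rho}-Q_\tau^*\|_{L^\infty(\mu)}+\xi.\tag{5.2}$$

(iii) Every equilibrium $\nu\in\mathcal U_\tau$ satisfies $\|Q_\nu-Q^*_\tau\|\le\varepsilon$.

The proof is in §A.2. Part (iii) keeps equilibria away from the boundary of $\mathcal U_\tau$, which allows them to be continued in $\tau$. The third lemma shows that the PDE solution follows them. Set

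$$L=7\alpha^2,\qquad\Gamma=e^{L/\lambda},\qquad z_*=\frac{\lambda}{4L}.$$

Since $\lambda\le\varepsilon$, we have $\alpha z_*\le\varepsilon/2\le R/8$. We say that the solution is *on track at $\tau$* if some equilibrium $\nu\in\mathcal U_\tau$ satisfies $\|\rho_{(\tau+1)T}-\nu\|_{-1,\nu}\le z_*/2$.

**Lemma 5.3 (Tracking).** On the event of Lemma 5.2, the following statements hold.

(i) If every $\tau\in[k-1,k]$ is good and the solution is on track at $k-1$, then it is on track at $k$.

(ii) If $K$ is good and the solution is on track at $K$ with equilibrium $\nu$, then $\|\rho_t-\nu\|_{-1,\nu}\le z_*e^{-\lambda(t-t_*)/(4\Gamma)}$ for all $t\ge t_*$.

The proof is in §A.3.

*Proof of Theorem 4.4.* We work on the event of Lemma 5.2. For later use in §B, we assume only that

$$\|Q^{(k)}-Q_{\rho_{kT}}\|_\infty\le R/8,\qquad k=0,\dots,K.\tag{5.3}$$

We show by induction that the solution is on track at $-1,0,\dots,K$. At $\tau=-1$, the TD error of $Q_{\rho_0}=0$ vanishes. Hence $\rho_0$ is an equilibrium, and the solution is on track.

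Suppose that it is on track at $-1,\dots,k-1$. For $1\le j\le k$, Lemma 5.2(iii), (2.3), and (5.3) give

$$\|Q^{(j)}-Q^*_{j-1}\|\le R/8+\alpha z_*+\varepsilon\le R/2.$$

During the rounds, the batch $\mathcal B_j$ is used only for $\tau\in[j-1,j+1]$. There $Q^*_\tau$ differs from $Q^*_{j-1}$ by at most $R/4$, so $Q^{(j)}$ is admissible. The batch $\mathcal B_0$ is used only for $\tau\le1$, where $\gamma_\tau\le1/K$. Thus every $\tau\in[k-1,k]$ is good, and Lemma 5.3(i) completes the induction.

Let $\rho_\infty$ be the equilibrium obtained at $K$. Lemma 5.3(ii) and (2.3) give the convergence rate. They also give $\|Q_{\rho_t}-Q^*\|\le\alpha z_*+\varepsilon\le2\varepsilon$.

It remains to bound the loss of the policy. Let $d^\pi$ be the normalized discounted state occupancy of $\pi$ started from $\mathcal D_0$. Substituting $\bar r=Q^*-\gamma PV_{Q^*}$ into $J$ and telescoping gives

$$J(\pi)=\mathbb E_{\mathcal D_0}[V_{Q^*}]+H\,\mathbb E_{d^\pi}\big[Q^*(s,\pi)-V_{Q^*}(s)\big].\tag{5.4}$$

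Let $\pi=\pi_Q$ and $f=Q-Q^*$. The last integrand is at least $-2f^\sharp$. Since $\mathcal D_0\otimes\pi\le A\mu$, we have $d^\pi\le(1-\gamma)\mathcal D_0+\gamma A\,\mathcal D^\pi P$. Assumption 4.2 then gives $\mathbb E_{d^\pi}[f^\sharp]\le AC_P\|f^\sharp\|_2$. Therefore

$$J^*-J(\pi_Q)\le2HC_PA^{3/2}\|Q-Q^*\|,\tag{5.5}$$

which finishes the proof. ∎

*Proof of Theorem 4.5.* Let

$$\mathcal I(v)=\inf\{\mathrm{KL}(\rho\|\rho_0):\|Q_\rho-Q^*\|^2\le v\}.$$

The relative entropy is strictly convex and has weakly compact sublevel sets. The map $\rho\mapsto Q_\rho\in L^2(\mu)$ is affine, and it is continuous for weak convergence by dominated convergence. Hence $\rho^\dagger$ exists and is unique, and $\mathcal I(v)\to\mathcal I(0)$ as $v\to0$.

The stronger condition on $N$ gives $\xi\le\lambda^2$. Apply (5.2) with $\nu=\rho_\infty$ and $\bar\rho=\rho^\dagger$. It first gives $\|Q_{\rho_\infty}-Q^*\|^2\le v_\lambda:=4H\lambda(\mathcal I(0)+1)$. It then gives

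$$\mathrm{KL}(\rho^\dagger\|\rho_\infty)\le\mathcal I(0)-\mathcal I(v_\lambda)+\lambda=:\mathcal E(\lambda).$$

The bound on the kernel follows from Pinsker's inequality and $|\nabla_\theta\sigma|\le1$. ∎

## 6 Extension to Soft Q-Learning

Fix a temperature $\beta\in(0,1]$. Throughout the algorithm and the definition of $Q^{\gamma'}$, replace the maximum and the greedy policy by

$$V_Q(s)=\beta\log\Big(\frac1A\sum_ae^{Q(s,a)/\beta}\Big),\qquad\pi_Q(a|s)\propto e^{Q(s,a)/\beta}.$$

The quantities $J$ and $J^*$ remain unregularized.

**Theorem 6.1.** For soft Q-learning, Theorems 4.4 and 4.5 and Corollary 4.6 hold under Assumptions 4.1 and 4.2 alone, with $\Delta=\beta$ and with $H\beta\log A$ added to the bounds on $J^*-J$.

*Proof.* The soft value is $1$-Lipschitz in the maximum norm and vanishes at $Q=0$. Beyond these facts, the form of $V_Q$ and Assumption 4.3 enter only through (A.1), the bound on $\mathcal D_0(E)$ in §A.1, and (5.5).

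The gradient of $V_Q(s)$ with respect to $Q(s,\cdot)$ is $\pi_Q(\cdot|s)$. The derivative of $\pi_Q(\cdot|s)$ in a direction $v$ has $\ell^1$ norm

$$\beta^{-1}\,\mathbb E_{\pi_Q}\big|v-\mathbb E_{\pi_Q}v\big|\le\beta^{-1}\max_a|v_a|.$$

Hence $\|\pi_Q(\cdot|s)-\pi_{Q^\circ}(\cdot|s)\|_{\ell^1}\le\min\{2,(Q-Q^\circ)^\sharp(s)/\beta\}$. Integrating the gradient along the segment from $Q^2$ to $Q^1$ proves (A.1) with $E=\emptyset$ and $\Delta=\beta$.

The identity (5.4) still holds. Its last integrand is at most $\beta\log A$ for every policy. For $\pi_Q$ it is at least $-2(Q-Q^*)^\sharp$, because $Q(s,\pi_Q)\ge V_Q(s)$. This gives (5.5) with the additional term $H\beta\log A$. ∎

Proposition 4.7(i) also holds for the soft value functions, with the same proof. Taking $\beta=\varepsilon'/(2H\log A)$ for small $\varepsilon'$, we conclude that soft Q-learning finds an $\varepsilon'$-optimal policy for every process in §4.3 from $\mathrm{poly}(d,H,1/\varepsilon')$ transitions.

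## A Proofs for §4–5

### A.1 Proof of Lemma 5.1

Write $\pi=\pi_{Q^\circ}$ and define

$$E=\{s:\mathrm{gap}_{Q^\circ}(s)\le2\Delta\},\qquad\chi=2\min\Big\{1,\ \mathbf 1_E+\Delta^{-1}\max_{i=1,2}(Q^i-Q^\circ)^\sharp\Big\}.$$

We claim that, for every state $s$,

$$\big|V_{Q^1}(s)-V_{Q^2}(s)-(Q^1-Q^2)(s,\pi)\big|\le\chi(s)\,(Q^1-Q^2)^\sharp(s).\tag{A.1}$$

This is immediate when $\chi(s)=2$. Otherwise $Q^\circ$ has a gap above $2\Delta$ at $s$, and both $Q^i$ are within $\Delta$ of $Q^\circ$ there. All three functions then have the same maximizer, so the left side is zero.

Keeping $\chi$ fixed, define for an *arbitrary* bounded function $f$

$$\psi_f(Z)=\gamma_\tau f(x)f(s',\pi)-f(x)^2+\gamma_\tau|f(x)|\,\chi(s')f^\sharp(s').$$

By (A.1),

$$\big(\delta_\tau(Z;Q^1)-\delta_\tau(Z;Q^2)\big)(Q^1-Q^2)(x)\le\psi_{Q^1-Q^2}(Z).\tag{A.2}$$

It therefore suffices to prove that

$$\mathbb E[\psi_f(Z)]\le-\frac{\|f\|^2}{4H}\quad\text{for every bounded }f.\tag{A.3}$$

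**Bounding $\chi$.** We first show that $\gamma_\tau\|\chi\|_q\le3\kappa^{1/q}$. If $\gamma_\tau\le1/K$, this follows from $\chi\le2$ and $1/K\le\sqrt\kappa\le\kappa^{1/q}$.

Otherwise $\tau>0$ and $\|Q^\circ-Q^*_\tau\|\le R$. At each state in $E$, either $\mathrm{gap}_{Q^*_\tau}\le4\Delta$ or $(Q^\circ-Q^*_\tau)^\sharp>\Delta$. Assumption 4.3 and Markov's inequality give $\mathcal D_0(E)\le\kappa+AR^2/\Delta^2$. Since $q\ge2$ and $\|Q^i-Q^\circ\|\le2R$,

$$\|\chi/2\|_q^q\le\|\chi/2\|_2^2\le\mathcal D_0(E)+\frac{8AR^2}{\Delta^2}\le\kappa+\frac{9AR^2}{\Delta^2}=2\kappa.$$

Thus $\|\chi\|_q\le2\sqrt2\,\kappa^{1/q}\le3\kappa^{1/q}$.

**Bounding the first two terms of $\psi_f$.** This is the on-policy argument of Tsitsiklis and Van Roy (1997). Write $\|\cdot\|_\pi$ for the $L^2(\mathcal D^\pi)$ norm. Jensen's inequality and (2.2) give $\gamma\|P^\pi f\|_\pi^2\le\|f\|_\pi^2-(1-\gamma)\|f\|^2$. Since $\gamma_\tau\le\gamma$, the expectation of the first two terms is at most

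$$\frac\gamma2\|f\|_\pi^2+\frac\gamma2\|P^\pi f\|_\pi^2-\|f\|_\pi^2\le-\frac{\|f\|_\pi^2+\|f\|^2}{2H}.$$

**Bounding the last term.** By the Cauchy–Schwarz inequality, Assumption 4.2, and Hölder's inequality with $1/p=1/q+1/2$, its expectation is at most

$$\gamma_\tau C_P\|f\|_\pi\|\chi\|_q\|f^\sharp\|_2\le3\kappa^{1/q}C_P\sqrt A\,\|f\|_\pi\|f\|=\frac{\|f\|_\pi\|f\|}{2H}\le\frac{\|f\|_\pi^2+\|f\|^2}{4H}.$$

Adding the two bounds proves (A.3). ∎

### A.2 Proof of Lemma 5.2

**Uniform deviation.** Condition on the history before $\mathcal B_k$ is drawn, and take $Q^\circ=Q^{(k)}$ in §A.1. Consider the functions

$$Z\mapsto\psi_f(Z),\qquad Z\mapsto\delta_\tau(Z;Q^1)\,(Q^1-Q^2)(x),\tag{A.4}$$

for all $f,Q^1,Q^2\in\mathcal F$ and all values of $(c_\tau,\gamma_\tau)$ in $[0,1]^2$. They are affine in $(c_\tau,\gamma_\tau)$, so it suffices to control their deviations at the four corners of the square.

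Each function in (A.4) is bounded by $6\alpha^2$. It depends on $f,Q^1,Q^2$ only through their values at the $A+1$ points $x$ and $(s',a)$. On the range $[-\alpha,\alpha]$ of these values, it is $O(\alpha^2/\Delta)$-Lipschitz in the maximum norm, and hence in the Euclidean norm. Clipping the values extends it to all of Euclidean space with the same constant.

The function $\mathrm{sigmoid}(w^\top x)=\int_0^1\mathbf 1\{\mathrm{sigmoid}(w^\top x)>v\}\,dv$ is an average of indicators of halfspaces, which have VC dimension $D$. By Lemma C.2(i), the expected supremum over $\mathcal F$ of a Rademacher sum at $N(A+1)$ points is $O(\alpha\sqrt{NAD})$. Symmetrization and Lemma C.2(ii) then bound the expected uniform deviation over (A.4) by $O(\alpha^3\Delta^{-1}\sqrt{AD/N})$.

Now apply McDiarmid's inequality and a union bound over the batches. With probability at least $1-\omega$, for every batch and every function in (A.4), the empirical mean exceeds the expectation by at most $\xi$. We work on this event. The estimates below hold for each batch with positive weight in $\mathcal B_\tau$, and hence for their mixture.

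**Proof of (i).** Let $\rho\ne\rho'$, $Q^1=Q_\rho$, $Q^2=Q_{\rho'}$, and $f=(Q^1-Q^2)/\|\rho-\rho'\|_{\rm TV}$. Reflecting the negative part of $\rho-\rho'$ by $b\mapsto-b$ shows that $f\in\mathcal F$. For fixed $\chi$, the function $\psi_f$ is homogeneous of degree two in $f$. By (A.2) and (A.3), the left side of (5.1) is at most

$$\|\rho-\rho'\|_{\rm TV}^2\,\mathbb E_{\mathcal B_\tau}[\psi_f]\le\xi\,\|\rho-\rho'\|_{\rm TV}^2,$$

where each batch uses its own $\pi$ and $\chi$. Since $\xi\le\lambda/4$, this proves (i).

**Proof of (ii).** The functions $\lambda\log(d\nu/d\rho_0)$ and $G_\tau(\cdot\,;\nu)$ differ by a constant. Integrating against $\nu-\bar\rho$ gives

$$\lambda\big(\mathrm{KL}(\nu\|\rho_0)-\mathrm{KL}(\bar\rho\|\rho_0)+\mathrm{KL}(\bar\rho\|\nu)\big)=\mathbb E_{\mathcal B_\tau}\big[\delta_\tau(Z;Q_\nu)(Q_\nu-Q_{\bar\rho})(x)\big].$$

Replace the empirical mean by the expectation at a cost of $\xi$, and write $Q_\nu-Q_{\bar\rho}=(Q_\nu-Q_\tau^*)+(Q_\tau^*-Q_{\bar\rho})$.

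Since $\delta_\tau(Z;Q^*_\tau)$ has conditional mean zero, Lemma 5.1 bounds the contribution of the first part by $-\|Q_\nu-Q^*_\tau\|^2/(4H)$. The second part contributes at most $3\alpha\|Q_{\bar\rho}-Q^*_\tau\|_{L^\infty(\mu)}$. Here we use $|\delta_\tau|\le3\alpha$ and $\mathcal D^\pi\ll\mu$, which follows from (2.2) and Assumption 4.2. This proves (5.2).

**Proof of (iii).** By Assumption 4.1, $Q^*_\tau=Q_\rho$ for some $\rho$ with second moment at most $M$. For $\tau<0$, such a $\rho$ is obtained by mixing with a point mass at the origin. Let $\bar\rho=\rho*N(0,\varsigma^2I_D)$ with $\varsigma=\lambda/(6\alpha^2)$.

The activation is $1$-Lipschitz in each of $b$ and $w^\top x$, so $\|Q_{\bar\rho}-Q_\rho\|_\infty\le2\alpha\varsigma$. Convexity of the relative entropy gives

$$\mathrm{KL}(\bar\rho\|\rho_0)\le\int\mathrm{KL}\big(N(\theta,\varsigma^2I_D)\,\|\,\rho_0\big)\,d\rho(\theta)\le\frac M2+D\log\frac1\varsigma.$$

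Substituting into (5.2) and using $M\ge D\ge2$, we obtain

$$\|Q_\nu-Q_\tau^*\|^2\le4H\lambda\Big(\frac M2+D\log\frac{6\alpha^2}\lambda+\frac54\Big)\le8HM\lambda\log\frac{6\alpha^2}{\lambda}\le\varepsilon^2.\qquad∎$$

### A.3 Proof of Lemma 5.3

Since $|G_\tau|\le3\alpha^2$, inequality (2.3) holds for every equilibrium with $\Gamma=e^{L/\lambda}$. The definition of $G_\tau$ also shows that $W=G_\tau(\cdot\,;\rho)-G_{\tau'}(\cdot\,;\rho')$ satisfies

$$\max\{\|W\|_\infty,\|\nabla W\|_\infty\}\le L\big(\|\rho-\rho'\|_{\rm TV}+|\tau-\tau'|\big).\tag{A.5}$$

Divide $[k-1,k]$ into intervals of length $h=1/\lceil400\sqrt\Gamma(L/\lambda)^3\rceil$, and set $\ell=6(L/\lambda)^2h$. For $C_0$ large enough,

$$h\le\frac R4,\qquad\frac{2Lh}{\lambda}\le\frac{R}{4\alpha},\qquad\frac{4\sqrt\Gamma Lh}{\lambda}\le\sqrt\Gamma\,\ell\le\frac{z_*}{16},\qquad Th\ge\frac{12\Gamma}{\lambda}.\tag{A.6}$$

Suppose that the solution is on track at a grid point $\tau$, with equilibrium $\nu$. By Lemma 5.2(iii), $\|Q_\nu-Q_\tau^*\|\le R/4$. We show in three steps that the solution is on track at $\tau+h$.

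**Step 1: Continuing the equilibrium.** Let $\mathcal C$ be the convex hull of the functions $\pm3\alpha^2\sigma(x;\cdot)$, where $x$ ranges over the batches of the round. This set is compact and finite-dimensional, and it contains every potential $G$ of the round.

Let $\iota(\rho)\in[0,1]$ be a continuous function of $\|\rho-\nu\|_{\rm TV}$ that equals $1$ up to $R/(4\alpha)$ and vanishes from $R/(2\alpha)$ onward. By Brouwer's theorem, there is $W\in\mathcal C$ such that $\nu'=\rho[W]$ satisfies

$$W=G_\tau(\cdot\,;\nu)+\iota(\nu')\big(G_{\tau+h}(\cdot\,;\nu')-G_\tau(\cdot\,;\nu)\big).$$

If $\iota(\nu')=0$, then $\nu'=\nu$, which is a contradiction. Hence $\|Q_{\nu'}-Q_\nu\|_\infty\le R/2$, and $\nu'\in\mathcal U_\tau\cap\mathcal U_{\tau+h}$. Pinsker's inequality, (5.1), and (A.5) give

$$\begin{aligned}\lambda\|\nu'-\nu\|_{\rm TV}^2&\le\lambda\mathrm{KL}(\nu'\|\nu)+\lambda\mathrm{KL}(\nu\|\nu')=\int\big(W-G_\tau(\cdot\,;\nu)\big)\,d(\nu'-\nu)\\&\le\frac\lambda4\|\nu'-\nu\|_{\rm TV}^2+Lh\|\nu'-\nu\|_{\rm TV}.\end{aligned}$$

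Thus $\|\nu'-\nu\|_{\rm TV}\le2Lh/\lambda$. By (A.6), $\iota(\nu')=1$, so $\nu'$ is an equilibrium at $\tau+h$. Moreover, (A.5) gives

$$\|\log(d\nu'/d\nu)\|_\infty\le\frac{2L}{\lambda}\Big(\frac{2Lh}\lambda+h\Big)\le\ell.\tag{A.7}$$

**Step 2: Relaxing toward $\nu$.** Consider the times $t$ whose clock value $\tau(t)$ lies in $[\tau,\tau+h]$. Set

$$u_t=\frac{d\rho_t}{d\nu}-1,\qquad v_t=\|u_t\|_{L^2(\nu)},\qquad z_t=\|\rho_t-\nu\|_{-1,\nu},\qquad W_t=G_{\tau(t)}(\cdot\,;\rho_t)-G_\tau(\cdot\,;\nu).$$

Since $\nu$ is an equilibrium, (3.1) takes the form

$$\langle\partial_tu_t,g\rangle=-\lambda\int\nabla u_t\cdot\nabla g\,d\nu+\int(1+u_t)\nabla W_t\cdot\nabla g\,d\nu,\qquad g\in H^1(\nu).\tag{A.8}$$

Lemma C.3 provides the regularity needed below. It applies on successive intervals because the density ratio of any two equilibria is bounded.

Let $\phi_t\in H^1(\nu)$ solve $\int\nabla\phi_t\cdot\nabla g\,d\nu=\int u_tg\,d\nu$ for all $g$. Then $\|\nabla\phi_t\|_{L^2(\nu)}=z_t$. Following Wang and Chizat (2026), we take $g=\phi_t$ in (A.8). For almost every $t$,

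$$\frac12\frac{d}{dt}z_t^2=-\lambda v_t^2+\int W_t\,d(\rho_t-\nu)+\int u_t\nabla W_t\cdot\nabla\phi_t\,d\nu.$$

As long as $z_t\le z_*$, we have $\|Q_{\rho_t}-Q_\nu\|_\infty\le\alpha z_*\le R/8$, and hence $\rho_t\in\mathcal U_\tau$. Also, $\|\rho_t-\nu\|_{\rm TV}\le v_t$. By (5.1) and (A.5), the second term is at most $\lambda v_t^2/4+Lhv_t$. By (A.5), the third term is at most $L(v_t+h)v_tz_*\le\lambda v_t^2/4+Lhv_t$. Using (2.3),

$$\frac12\frac d{dt}z_t^2\le-\frac\lambda2v_t^2+2Lhv_t\le-\frac{\lambda}{4\Gamma}z_t^2+\frac{4L^2h^2}{\lambda}.$$

With $t_0=(\tau+1)T$, Grönwall's inequality yields

$$z_t\le\frac{z_*}{2}e^{-\lambda(t-t_0)/(4\Gamma)}+\frac{4\sqrt\Gamma Lh}{\lambda}.\tag{A.9}$$

By (A.6), the right side is strictly below $z_*$. Since $z_t$ is continuous, (A.9) holds on the whole interval. At its endpoint $t_1=t_0+Th$, it gives $z_{t_1}\le z_*/8$.

**Step 3: Changing the reference measure.** By (A.7) and $\ell\le1$, we have $\|\cdot\|_{-1,\nu'}\le2\|\cdot\|_{-1,\nu}$. By (2.3), we also have $\|\nu'-\nu\|_{-1,\nu}\le2\sqrt\Gamma\ell\le z_*/8$. Therefore

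$$\|\rho_{t_1}-\nu'\|_{-1,\nu'}\le2(z_*/8+z_*/8)=z_*/2,$$

so the solution is on track at $\tau+h$. Iterating over the grid proves (i).

For $\tau\ge K$, the potential does not depend on $\tau$. Step 2 then applies for all $t\ge t_*$ without the terms involving $h$, which proves (ii). ∎

### A.4 Proof of Proposition 4.7

**Realizability.** Value iteration shows that $Q^{\gamma'}$ is a function of $(y_I,a)$, and it is bounded by $H$. It is therefore a combination of the parities $1$, $a$, $y_I$, and $ay_I$, with coefficients bounded by $H$.

A parity of $k\le n+1$ bits is a function of the number $j\in\{0,\dots,k\}$ of these bits that equal $1$. Consider the matrices

$$S_{jl}=\mathrm{sigmoid}\big(6(j-l)+3\big),\qquad S^\circ_{jl}=\mathbf 1\{j\ge l\},\qquad0\le j,l\le k.$$

In the operator norm on $\ell^\infty$, we have $\|S-S^\circ\|\le2e^{-3}/(1-e^{-6})<1/4$ and $\|(S^\circ)^{-1}\|\le2$. Hence $\|S^{-1}\|\le4$, and the parity is a combination of $k+1$ sigmoids with coefficients bounded by $4$. Each argument $6(j-l)+3$ equals $w^\top x$ for a vector with $|w|^2\le9d(k+(k+1)^2)\le18d^3$.

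Thus $Q^{\gamma'}$ is a combination of $4d$ sigmoids with coefficients bounded by $4H$, some of which may be zero. Give each neuron mass $1/(4d)$. With $\alpha=32Hd$, the required output weights satisfy $|\tanh b|\le1/2$, so $M=19d^3$ suffices.

**Hyperboundedness.** The law of $y'$ is at most twice the uniform distribution. Let $\bar\varphi(\zeta)$ be the uniform average of $\varphi(y,\zeta)$ over $y$, and let $U$ be the noise operator of Lemma C.4. Then $P\varphi(x)\le2(U\bar\varphi)(\Psi(\zeta))$. Under every $\mathcal D^\pi$, the vector $\zeta$ is uniform. Lemma C.4 and Jensen's inequality give

$$\|P\varphi\|_{L^2(\mathcal D^\pi)}\le2\|\bar\varphi\|_{5/4}\le2\|\varphi\|_{5/4}.$$

**Lower bound.** In case (ii), each $Q^{\gamma'}$ equals $ay_I$ plus a constant, so every gap is $2$. We now use a standard dimension argument (see Kamath et al., 2020).

The sequence of visited states depends neither on $I$ nor on the actions. The output therefore lies in a subspace of dimension at most $2n_0+1$ that contains the constants and does not depend on $I$. The $2^n-1$ functions $ay_I$ are orthonormal in $L^2(\mu)$. Hence the squared norms of their projections onto this subspace sum to at most $2n_0+1$. Averaging over $I$ and taking expectations proves the bound. ∎

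## B Mean-Field Limit of Neural Networks

Let $\rho_t$ solve (3.1) with the batches that Algorithm 1 actually collects. Let $\widehat\rho_k$ be the empirical distribution of the neurons at the start of round $k$, with $k=K+1$ denoting the output.

**Lemma B.1.** For each $k\le K+1$, we have $\mathbb E\,\mathcal W_1(\widehat\rho_k,\rho_{kT})\to0$ as $m\to\infty$ and $\eta\to0$.

*Proof.* We use the coupling of Sznitman (1991). We renew it in each round, because the data depend on the earlier noise. Below, $B$ denotes constants that do not depend on $m$, $\eta$, or the realized data. Since $\nabla G_\tau$ is bounded, $\rho_t$ has second moment at most $B$.

We need one elementary fact. Suppose that $\vartheta_1,\dots,\vartheta_m$ are independent and that the average $\rho$ of their laws has second moment at most $B$. Then, uniformly over such laws,

$$\mathbb E\,\mathcal W_1\Big(\frac1m\sum_i\delta_{\vartheta_i},\rho\Big)\to0\quad\text{as }m\to\infty.\tag{B.1}$$

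To see this, partition the ball of radius $l$ into finitely many cells of diameter $1/l$. The empirical mass of each cell has variance at most $1/m$, and the first moment outside the ball is at most $B/l$. Let $m\to\infty$ and then $l\to\infty$. In particular, the lemma holds for $k=0$.

Now condition on the history up to and including the collection of $\mathcal B_k$. Fix an optimal coupling of $\widehat\rho_k$ and $\rho_{kT}$, and draw each $\vartheta_i$ independently from its conditional law given $\theta_i$. During the round, let

$$d\vartheta_i=\big(\nabla G_{\tau(t)}(\vartheta_i;\rho_t)-\lambda\vartheta_i\big)\,dt+\sqrt{2\lambda}\,d\mathsf W_i,$$

where the increments of the Brownian motions $\mathsf W_i$ supply the Gaussian noise of Algorithm 1. These particles are conditionally independent, and the average of their laws is $\rho_t$.

Let $e_j$ be the conditional expectation of $m^{-1}\sum_i|\theta_i-\vartheta_i|$ after $j$ steps. The Gaussian noise cancels in the difference. Apart from Lipschitz terms, three errors remain.

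- Sampling from the replay distribution produces a martingale with increments bounded by $B\eta$. It contributes at most $B\sqrt\eta$.
- Freezing the drift of $\vartheta_i$ within each step contributes at most $B\sqrt\eta$.
- Replacing $Q_{\rho_t}$ by the network with neurons $\vartheta_i$, at the finitely many inputs used by the batches, contributes at most $B/\sqrt m$ by independence.

Hence

$$e_j\le e_0+B\eta\sum_{l<j}e_l+B(\sqrt\eta+m^{-1/2}),\qquad e_0=\mathcal W_1(\widehat\rho_k,\rho_{kT}).$$

The discrete Grönwall inequality and (B.1) complete the induction on $k$. ∎

*Proof of Corollary 4.6.* We have $\|Q_\rho-Q_{\rho'}\|_\infty\le\alpha\mathcal W_1(\rho,\rho')$. By Lemma B.1 and Markov's inequality, for large $m$ and small $\eta$,

$$\max_{k\le K+1}\|Q_{\widehat\rho_k}-Q_{\rho_{kT}}\|_\infty\le\varepsilon/2\le R/8$$

with probability at least $1-\omega$. On this event, (5.3) holds. On its intersection with the event of Lemma 5.2, the proof of Theorem 4.4 gives $\|Q_{\rho_{t_*}}-Q^*\|\le2\varepsilon$. The triangle inequality and (5.5) finish the proof. ∎

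## C Auxiliary Lemmas

**Lemma C.1** (Gaussian Poincaré inequality with the perturbation argument of Holley and Stroock, 1987)**.** For bounded $W$, $\nu=\rho[W]$, and $g\in H^1(\nu)$,

$$\mathrm{Var}_\nu(g)\le e^{(\sup W-\inf W)/\lambda}\int|\nabla g|^2d\nu.$$

**Lemma C.2.** Let $\epsilon_i$ and $\epsilon_{ij}$ be independent random signs.

(i) (Vershynin, 2018, §8.3) For a class of sets of VC dimension $D\ge1$ and any points $x_1,\dots,x_n$,

$$\mathbb E\sup_S\Big|\sum_i\epsilon_i\mathbf 1_S(x_i)\Big|=O(\sqrt{nD}).$$

(ii) (Maurer, 2016) For a class of vector-valued functions $F$ and real functions $h_i$ that are $\Lambda$-Lipschitz in the Euclidean norm,

$$\mathbb E\sup_F\sum_i\epsilon_ih_i(F(Z_i))\le\sqrt2\,\Lambda\,\mathbb E\sup_F\sum_{i,j}\epsilon_{ij}F_j(Z_i).$$

**Lemma C.3.** In Step 2 of §A.3, suppose that $u_{t_0}\in L^2(\nu)$. Then, on bounded time intervals, $u$ is continuous in $L^2(\nu)$ and square integrable in $H^1(\nu)$. Its derivative is square integrable in the dual of $H^1(\nu)$, and (A.8) holds.

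*Proof.* Regard $W_t$ as given. Since $\nabla W_t$ is bounded, the bilinear form in (A.8) is bounded on $H^1(\nu)$ and is coercive up to a multiple of the squared $L^2(\nu)$ norm. Lions' theorem (Brezis, 2011, Theorem 10.9) gives a solution with the stated regularity. Testing with the constant function and with the negative part of $1+u_t$ shows that $(1+u_t)\nu$ is a probability measure. Probability solutions of a linear Fokker–Planck equation with Lipschitz drift and constant diffusion are unique (Bogachev et al., 2015, Chapter 9), so this measure is $\rho_t$. ∎

**Lemma C.4** (Bonami, 1970)**.** Let $Ug(\zeta)$ be the expectation of $g$ after each bit of $\zeta\in\{\pm1\}^n$ is flipped independently with probability $1/4$. Under the uniform distribution, $\|Ug\|_2\le\|g\|_{5/4}$.
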